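# When Falsification Requires Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert announces a finitely additive probability and is tested against data. It is known that he can evade rejection if every announcement is allowed, and that he can be discredited if his announcement must be inductive. We prove a converse. Consider a class of announcements that is closed under changes of language (homeomorphisms) and under conditioning on decreasing sequences of events, and that is defined by axioms involving countably many events each. The class admits a non-manipulable test if and only if all of its members are inductive. If the class is also closed under countable mixtures, two explicit kinds of doubt determine the extent of manipulation. When both are allowed, an ignorant expert can pass any rejection test with nearly the probability promised to an honest one. Otherwise, the probability he can guarantee can be made arbitrarily small. The condition on the axioms can be replaced by measurability of the test, but it cannot simply be dropped.

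## 1 Introduction

General laws go beyond the evidence for them. Hume (1748) argued that no number of confirming instances compels belief in a law. Popper (1968) replied that science can do without such belief, because laws only need to be open to refutation. This paper asks how much of Hume's skepticism is compatible with refutation when theories come from experts who wish to avoid it.

Al-Najjar, Pomatto and Sandroni (2013, 2014) introduced a model in which this question can be posed. An expert, Bob, announces a finitely additive probability over infinite sequences of outcomes. A tester, Alice, uses a test that Bob expects to pass if he is truthful. They prove two theorems. If Bob may announce anything, then he can randomize so as to pass with high probability on every sequence. If he must announce an inductive probability, then there is a test under which each of his strategies is defeated by some finite history.

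These theorems compare two sets of permissible announcements, or *paradigms*. They show that some restriction is needed and that induction is one restriction that works. They leave open whether Alice could do equally well while tolerating many forms of skepticism. To establish that induction is necessary, one must rule out the alternatives to it.

We do so for paradigms that satisfy two closure conditions. First, permissibility does not depend on the language in which the data are recorded. Second, a permissible belief remains permissible after it is updated on a stream of evidence. We also need one of two countability conditions: either each axiom defining the paradigm mentions only countably many events, or Alice's test consults only countably many of Bob's probabilities. The first holds for the axioms of induction and of σ-additivity, and it leaves the test unrestricted. The second holds for every measurable test.

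Under these conditions, a non-manipulable test exists if and only if every permissible belief is inductive. So the inductive paradigm is the largest one that can be tested in this sense. A single skeptical belief, however slight its doubt, gives Bob a positive chance of survival on all data at once.

We then ask how large this chance is, for paradigms that are also closed under countable mixtures. Consider a person who is sure that a black swan will appear, but spreads its date uniformly over the infinite future. Consider a second person who holds this view about the even periods and regards the odd periods as coin tosses. If beliefs of both kinds are permitted, Bob can manipulate rejection tests as well as the known theorem guarantees when everything is permitted. If either kind is excluded, Alice can make the probability he guarantees as small as she likes.

Finally, the case for induction does depend on conditions of this sort. Without the countability condition, any continuum of skeptical beliefs can be added to the inductive ones, and a non-manipulable test still exists.

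After a review of the literature, section 2 sets out the model. Section 3 shows that induction is necessary, and section 4 determines the extent of manipulation. Section 5 examines the assumptions and section 6 concludes. The appendices contain the examples and the proofs.

### 1.1 Related Literature

Manipulability results include those of Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008). Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct non-manipulable tests of σ-additive theories.

The closest work is Al-Najjar, Pomatto and Sandroni (2013), henceforth APS, published in revised form in 2014. We use their model, their test for inductive measures and their minmax argument. For Borel events, our Theorem 1 adds a converse to their Theorem 2, and our Theorem 3 contains their Theorem 1. Pomatto, Al-Najjar and Sandroni (2014) compare another pair of paradigms: all strongly nonatomic probabilities, and those with the Blackwell–Dubins merging property. The latter are inductive.

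Pomatto (2021) characterizes testable paradigms of σ-additive laws in a model where the data-generating law also belongs to the paradigm. Larsson, Ramdas and Ruf (2026) characterize when one set of σ-additive laws can be tested against another, using finitely additive limits. In both papers every hypothesis under test is inductive, so the question studied here does not arise. The test in our Theorem 2(b) borrows from Pomatto (2021) the idea of comparing each announcement with a fixed benchmark.

Kelly (1996) and Pomatto and Sandroni (2018) relate induction to σ-additivity without strategic considerations. The concern with changes of language goes back to Goodman (1955). Our main topological tool is the extension theorem of Knaster and Reichbach (1953).

## 2 Basic Concepts

### 2.1 Setup

Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology. An *event* is a Borel subset of $\Omega$. The *cylinder* $\omega^t$ consists of the paths that share the first $t$ outcomes of $\omega$. A *measure* is a finitely additive probability on the events, and $\Delta$ is the set of measures. The path $\mathbf 1=(1,1,\dots)$ stands for the law that all swans are white.

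### 2.2 Induction

**Definition 1** A measure $P$ is *inductive* if $\lim_t P(\omega^t\setminus\{\omega\})=0$ for every path $\omega$. Otherwise it is *skeptical*. The set of inductive measures is $\Delta_i$.

This is the equivalent form that APS give for their Definition 6. When $P(\{\omega\})>0$, it says that $P(\{\omega\}\mid\omega^t)\to1$.

Their example of a skeptic, which follows de Finetti, will be useful. Let $\lambda$ be a finitely additive probability on all subsets of $\mathbb N$ that extends natural density. Let $d_n$ be a path whose first 0 occurs in period $n$, and put
$$U(E)=\lambda(\{n:d_n\in E\}).$$
Under $U$ a black swan is certain to appear, and is also certain not to appear by any given date.

### 2.3 Paradigms

A *paradigm* is a nonempty set $\Lambda\subseteq\Delta$ from which Bob must choose. A *translation* is a homeomorphism $g$ of $\Omega$. It is a recoding of the data under which a statement is decidable in finite time in one language exactly when it is in the other. We write $gP$ for the image of $P$ under a map $g$, so that $gP(E)=P(g^{-1}E)$.

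**Definition 2** A paradigm $\Lambda$ is closed under

- *translation* if $gP\in\Lambda$ for every $P\in\Lambda$ and every translation $g$;
- *updating* if $\lim_n P(\cdot\mid E_n)\in\Lambda$ whenever $P\in\Lambda$ and $E_1\supseteq E_2\supseteq\cdots$ are events with $\lim_nP(E_n)>0$;
- *mixtures* if it contains every countable convex combination of its members.

It is *stable* if it has all three properties.

Updating on a constant sequence is Bayes' rule. In general the limit is uniform over events, and every update $P'$ of $P$ satisfies $P\ge cP'$ for some $c>0$.

Let $\Lambda^*$ be the set of measures $Q$ such that, for each countable family of events, some member of $\Lambda$ agrees with $Q$ on that family.

**Definition 3** A paradigm is *axiomatic* if $\Lambda^*=\Lambda$.

Equivalently, $\Lambda$ is defined by a collection of conditions, of any size, each of which refers to the probabilities of countably many events. The paradigms $\Delta$ and $\Delta_i$ are stable and axiomatic, and so is the set of σ-additive measures.

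### 2.4 Empirical tests

A *test* assigns to each $P\in\Delta$ an event $R^P$ on which $P$ is rejected. It is a *rejection test* if every $R^P$ is open, so that rejection occurs in finite time. It has *level $\epsilon$ on $\Lambda$* if $P(R^P)\le\epsilon$ for all $P\in\Lambda$. This is the usual control of type I error.

**Definition 4** A test is *countably determined* if for every $Q\in\Delta$ there is a countable family of events $\mathcal E_Q$ such that $R^P=R^Q$ whenever $P$ agrees with $Q$ on $\mathcal E_Q$. A test is *admissible* for $\Lambda$ if it is countably determined or if $\Lambda$ is axiomatic.

Thus every test is admissible for an axiomatic paradigm. For other paradigms, Alice may ask for the exact probabilities of an infinite sequence of events, choose each question in light of the earlier answers, and process the answers in any way.

Call a test *measurable* if $\{(\omega,P):\omega\in R^P\}$ is product measurable, where $\Delta$ carries the σ-algebra generated by the maps $P\mapsto P(E)$. Measurable tests are countably determined, because each set in a generated σ-algebra depends on countably many of the generators.

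### 2.5 Strategic forecasting

A *strategy* is a probability $\zeta$ on $\Lambda$ with finite support. Bob's probability of passing on the path $\omega$ is
$$p_\zeta(\omega)=\zeta(\{P:\omega\notin R^P\}).$$

**Definition 5** A test can be *manipulated with probability $p$* if some strategy satisfies $p_\zeta(\omega)\ge p$ for all $\omega$. It is *non-manipulable* if for every strategy there is a cylinder on which $p_\zeta=0$.

## 3 Induction and falsification

We begin with tests that use only countably many different rejection sets, as the test of APS does. Here language invariance is the only assumption needed.

**Proposition 1** *Let $\Lambda$ be closed under translation. Then $\Lambda\subseteq\Delta_i$ if and only if, for every $\epsilon\in(0,1)$, there is a non-manipulable test of level $\epsilon$ on $\Lambda$ with countably many rejection sets.*

Closure under updating lets us treat all admissible tests, at any one level.

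**Theorem 1** *Fix $\epsilon\in(0,1)$, and let $\Lambda$ be closed under translation and updating. There is an admissible non-manipulable test of level $\epsilon$ on $\Lambda$ if and only if $\Lambda\subseteq\Delta_i$.*

*If $\Lambda\subseteq\Delta_i$, the test can be taken to be a measurable rejection test. Otherwise, every admissible rejection test of level $\epsilon$ on $\Lambda$ can be manipulated with positive probability.*

Sufficiency is the result of APS. The new part is necessity: no weaker or different axiom can replace induction within this class of paradigms.

Translations lose no information. If the paradigm must also survive recodings that discard information, the same reasoning singles out σ-additivity.

**Corollary 1** *Fix $\epsilon\in(0,1)$. Let $\Lambda$ be closed under updating, and suppose that $fP\in\Lambda$ for every $P\in\Lambda$ and every continuous $f:\Omega\to\Omega$. There is an admissible non-manipulable test of level $\epsilon$ on $\Lambda$ if and only if every member of $\Lambda$ is σ-additive.*

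The idea behind Theorem 1 is the following. The rejection sets of a non-manipulable test have large finite intersections. Hence there is a measure $Q$, taking only the values 0 and 1, that is certain of all of them and ignores meager sets. This measure need not be permissible. However, any skeptical measure can be updated and then translated so that it agrees with $Q$ on any countable list of events. Admissibility then yields a permissible measure that is certain of its own rejection.

## 4 The extent of manipulation

Theorem 1 does not say whether Bob's chance of passing is large. The answer depends on two kinds of belief. For $j\in\{1,2\}$ let
$$\tau_j(\omega)=\min\{n\ge1:\omega_{jn}=0\},$$
with $\min\emptyset=\infty$. So $\tau_1$ dates the first black swan, and $\tau_2$ dates the first black swan among the even periods.

**Definition 6** A measure $P$ is a *plain doubter* if, for all integers $t,k,a\ge0$,
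$$P(t<\tau_1<\infty,\ \tau_1\equiv a \bmod 2^k)=2^{-k}.$$
It is a *noisy doubter* if, for all integers $t,k,a,l\ge0$ and every event $C$ that specifies the outcomes of the first $l$ odd periods,
$$P(\{t<\tau_2<\infty,\ \tau_2\equiv a \bmod 2^k\}\cap C)=2^{-k-l}.$$

The measure $U$ is a plain doubter, and all plain doubters are skeptical. A noisy doubter is inductive, because $P(\omega^{2l})\le2^{-l}$. Its doubt concerns a claim that is weaker than any single path.

**Theorem 2** *Fix $\epsilon\in(0,1)$, and let $\Lambda$ be stable.*

*(a) If $\Lambda$ contains a plain doubter and a noisy doubter, then every admissible rejection test of level $\epsilon$ on $\Lambda$ can be manipulated with probability $1-\epsilon-\delta$, for every $\delta\in(0,1-\epsilon]$.*

*(b) Otherwise, for every $\eta\in(0,1)$ there is a measurable rejection test of level $\epsilon$ on $\Lambda$ such that, for every strategy, $p_\zeta<\eta$ on some cylinder.*

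Together, Theorems 1 and 2 classify all stable paradigms with respect to admissible rejection tests of level $\epsilon$.

| The paradigm contains | The passing probability Bob can guarantee |
|---|---|
| no skeptical measure | zero, for a suitable test |
| a skeptical measure, but not both kinds of doubter | positive for every test, but arbitrarily small for suitable tests |
| both kinds of doubter | at least $1-\epsilon-\delta$, for every test and every $\delta>0$ |

All three cases occur, and neither kind of doubter can be omitted from part (a). See Example 2.

The proof of (a) shows that the two doubters can imitate, on any countable list of events, every measure that ignores meager sets. The plain doubter imitates mass that accumulates at single paths, and the noisy doubter imitates the rest. A minmax argument then produces Bob's strategy. For (b), we show that a stable paradigm that lacks one kind of doubter must be singular, in a suitable sense, to one of the two kinds. Alice rejects on an event that Bob finds unlikely and that this kind of doubter finds likely.

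The next result concerns paradigms that weaken the axiom of induction. It also covers tests whose verdict depends on the entire path.

**Theorem 3** *Let $\Lambda$ be a stable paradigm that contains $\Delta_i$ and $U$. Then $\Lambda^*=\Delta$. For every $\epsilon\in[0,1)$ and $\delta\in(0,1-\epsilon]$, every admissible test of level $\epsilon$ on $\Lambda$ can be manipulated with probability $1-\epsilon-\delta$.*

The case $\Lambda=\Delta$ is the manipulation theorem of APS. Theorem 3 also shows that a stable axiomatic paradigm cannot add the skeptic $U$ to the inductive measures without admitting every measure.

## 5 Falsification without induction

Admissibility cannot be removed from these results. Let $\mathfrak c$ be the cardinality of the continuum.

**Proposition 2** *Let $\mathcal S\subseteq\Delta$ have fewer than $2^{\mathfrak c}$ elements. There is a stable paradigm $\Lambda\supseteq\Delta_i\cup\mathcal S$ such that, for every $\epsilon\in(0,1)$, some rejection test of level $\epsilon$ on $\Lambda$ is non-manipulable.*

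So the positive theorem of APS extends to paradigms containing any given continuum of skeptics. The construction uses a free ultrafilter. By Theorem 1, as soon as $\mathcal S$ contains a skeptic, no such paradigm is axiomatic and no such test is countably determined.

The closure conditions in Theorem 1 are needed too. Example 3 shows that translations cannot be replaced by period-by-period relabelings of outcomes. Example 4 shows that closure under updating cannot be dropped.

## 6 Conclusion

Some skeptical experts can be tested. But suppose that the permissible beliefs are closed under translation and updating, and that either the axioms or the test satisfy a countability condition. Then a non-manipulable test exists exactly when all permissible beliefs are inductive. If mixtures are also permitted, Alice can keep the cost of skepticism arbitrarily small with a rejection test exactly when one of two elementary kinds of doubt is excluded.

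## 7 Appendix: Examples

**Example 1 (a noisy doubter).** Let $P_n$ be the σ-additive measure under which the odd periods are fair coin tosses and the even periods follow $d_n$. Then $E\mapsto\int P_n(E)\,d\lambda(n)$ is a noisy doubter.

**Example 2 (each doubter alone).** Let $\mu_P$ be the σ-additive measure that agrees with $P$ on cylinders. The paradigm $\{P:\mu_P\text{ is discrete}\}$ is axiomatic. It is stable because $P\mapsto\mu_P$ commutes with translations and mixtures, and $P\ge cP'$ implies $\mu_P\ge c\mu_{P'}$. It contains $U$ and no noisy doubter.

Next, consider all countable mixtures of inductive measures and two-valued measures, meaning those with values in $\{0,1\}$. This paradigm is stable, since an update of a mixture is a mixture of updates. It contains every noisy doubter. It also contains skeptics, obtained by replacing $\lambda$ with a free ultrafilter in the definition of $U$.

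It contains no plain doubter. Each component of a plain doubter gives probability one to every $\mathbf 1^t\setminus\{\mathbf 1\}$, and so is not inductive. A two-valued component would have weight at most $2^{-k}$ for all $k$.

**Example 3 (relabelings are not enough).** Let $J=\{k!:k\ge1\}$. Let $E(y,t)$ be the event that the first departure from the path $y$ occurs in a period of $J$ later than $t$. Put
$$\Lambda=\{P:\lim_tP(E(y,t))=0\text{ for all }y\}.$$
This paradigm is axiomatic, is closed under updating and mixtures, and contains $\Delta_i$ and $U$. It is invariant under every relabeling of each period's outcome as a function of the past, since such maps preserve the first period in which two paths differ. Rejecting $P\in\Lambda$ on $E(\mathbf 1,t)$, with $t$ large enough, gives a non-manipulable test of any positive level.

**Example 4 (updating is needed).** Let $y_1,y_2,\dots$ be a dense sequence of distinct paths other than $\mathbf 1$. Let $\Lambda$ consist of the translates of
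$$P=\tfrac12U+\sum_{k\ge1}2^{-k-1}\delta_{y_k}.$$
The path $g(y_k)$ is the only $y$ with $\lim_t gP(y^t)=2^{-k-1}$. So the cylinder probabilities of $gP$ determine $g$. If $Q\in\Lambda^*$, exactly one member of $\Lambda$ agrees with $Q$ on cylinders, and that member must agree with $Q$ on each further event. Hence $\Lambda$ is axiomatic. It is closed under translation and consists of skeptics. It has at most $\mathfrak c$ members, so Proposition 2 gives it a non-manipulable test.

## 8 Appendix: Proofs

### 8.1 Preliminaries

A *Cantor space* is a space homeomorphic to $\Omega$. Every nonempty closed subset of $\Omega$ without isolated points is one. A *Borel measure* or *Borel probability* is always σ-additive, and $m$ is the fair coin probability on $\Omega$. Besides Lusin's theorem and the Baire property of Borel sets, we use the following results.

- **Extension theorem** (Knaster and Reichbach (1953)). If $X$ and $Y$ are Cantor spaces, every homeomorphism between closed nowhere dense subsets of $X$ and of $Y$ extends to a homeomorphism from $X$ onto $Y$.
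- **Isomorphism theorem** (Kechris (1995), Theorem 17.41). Given two nonatomic Borel probabilities on Polish spaces, some Borel isomorphism of the spaces carries one to the other.
- **Transfer theorem** (Kallenberg (2002), Theorem 6.10). If $\xi$ and $\xi'$ are random elements of Polish spaces and $\xi$ has law $\mu$, there is a Borel map $f$ such that $(x,f(x,z))$ has, under $\mu\otimes m$, the law of $(\xi,\xi')$.
- **Minmax theorem** (Fan (1953)). Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $f:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

Give $\Delta$ the topology of eventwise convergence, in which it is compact. Call a measure *generic* if it vanishes on all meager events. The generic measures form a closed convex set. We will use this fact:

(G) *If all finite intersections from a family of events are nonmeager, then some generic two-valued measure gives probability one to every event in the family.*

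Indeed, the family and the comeager events generate a proper filter, which extends to an ultrafilter of events.

**Lemma 1** *Consider an admissible test of level $\epsilon$ on $\Lambda$.*

*(i) For each $Q\in\Lambda^*$ there is $P\in\Lambda$ with $Q(R^P)\le\epsilon$.*

*(ii) If $\Gamma\subseteq\Lambda^*$ is nonempty, compact and convex, and $\delta>0$, then some strategy satisfies $\int p_\zeta\,dQ\ge1-\epsilon-\delta$ for all $Q\in\Gamma$.*

**Proof.** (i) If $\Lambda$ is axiomatic, take $P=Q$. Otherwise, take $P\in\Lambda$ that agrees with $Q$ on $\mathcal E_Q\cup\{R^Q\}$. Then $R^P=R^Q$, so $Q(R^P)=P(R^P)\le\epsilon$.

(ii) The function $(Q,\zeta)\mapsto\int p_\zeta\,dQ=1-\sum_P\zeta(P)Q(R^P)$ satisfies the hypotheses of the minmax theorem. By (i), its minmax value over $\Gamma$ is at least $1-\epsilon$. ∎

**Lemma 2** *If $M$ and $N$ are meager subsets of Cantor spaces $X$ and $Y$, some homeomorphism $g:X\to Y$ satisfies $g(M)\cap N=\emptyset$.*

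**Proof.** This is a standard category argument; compare Oxtoby (1980, chapter 13). The homeomorphisms from $X$ onto $Y$ form a Polish space under uniform convergence. So it suffices to show that the open set $\{g:g(F)\cap F'=\emptyset\}$ is dense whenever $F$ and $F'$ are closed and nowhere dense.

Given $g$, partition $X$ into nonempty clopen sets $C$ whose images have small diameter. For each $C$, choose nonempty clopen sets $C'\subsetneq C$ and $D'\subsetneq g(C)$ that miss $F$ and $F'$ respectively. Map $C\setminus C'$ homeomorphically onto $D'$, and $C'$ onto $g(C)\setminus D'$. The resulting homeomorphism is close to $g$ and moves $F$ off $F'$. ∎

### 8.2 Constructing translations

**Countable lists of events.** Throughout, $\mathcal A$ is a countable algebra of events that contains the cylinders. Write $\mathcal A$ as an increasing union of finite algebras $\mathcal A_n$, where $\mathcal A_n$ contains the cylinders of length $n$.

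Let $K$ be the Stone space of $\mathcal A$. This is the compact metrizable space of ultrafilters of $\mathcal A$, whose clopen sets are $[A]=\{u:A\in u\}$ for $A\in\mathcal A$. A measure $P$ determines a Borel probability $\hat P$ on $K$ by $\hat P([A])=P(A)$. Put $\hat\Lambda=\{\hat P:P\in\Lambda\}$. Then $Q\in\Lambda^*$ if and only if $\hat Q\in\hat\Lambda$ for every $\mathcal A$.

Let $\pi:K\to\Omega$ be the continuous map that sends $u$ to the path whose cylinders all belong to $u$. Let $K_0\subseteq K$ be the closed set of ultrafilters with no meager member. If $Q$ vanishes on the meager members of $\mathcal A$, then $\hat Q(K_0)=1$.

**Traces.** Fix $j\in\{1,2\}$, which we usually suppress. Let $\tau=\tau_j$ and $H=\{\tau=\infty\}$. Let $r:\Omega\to H$ replace the outcomes in periods $j,2j,3j,\dots$ by 1. For $j=1$ we have $H=\{\mathbf 1\}$. For $j=2$, the set $H$ is a Cantor space and the image $rm$ is nonatomic.

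Let $b(n)\in\Omega$ list the binary digits of $n$, least significant first. Define
$$S=H\times\Omega,\qquad \nu=(rm)\otimes m,\qquad \theta(\omega)=\big(r(\omega),b(\tau(\omega))\big)\quad\text{for }\omega\notin H.$$
The maps $\tau$ and $\theta$ are continuous on the open set $\Omega\setminus H$. So for each clopen $B\subseteq S$ the set
$$G(t,B)=\{\omega:t<\tau(\omega)<\infty,\ \theta(\omega)\in B\}$$
is open. The formula $\rho_P(B)=\lim_tP(G(t,B))$ is additive on clopen sets. It extends to a finite Borel measure $\rho_P$ on $S$, the *trace* of $P$. Definition 6 says that $P$ is a plain doubter ($j=1$) or a noisy doubter ($j=2$) exactly when $P(G(t,B))=\nu(B)$ for all $t$ and $B$.

A *cell of level $n$* is a cylinder of length $jn$ contained in $\{\tau=n\}$. The cells partition $\Omega\setminus H$, and each level has finitely many. For any cylinder $W$, let $W^{(0)}$ and $W^{(1)}$ be its two halves, according to the next outcome. Let $V_i$ be the union of the sets $W^{(i)}$ over all cells $W$.

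Call $P$ *concentrated* if there is $i$ such that $P(V_i\cap\{\tau>t\})=1$ for all $t$. For an arbitrary $P$, put $c_i=\lim_tP(V_i\cap\{\tau>t\})$. When $c_i>0$, updating on these events gives a concentrated measure $P^{(i)}$, and
$$P\ge c_iP^{(i)},\qquad \rho_P=\sum_{i:\,c_i>0}c_i\,\rho_{P^{(i)}}.\tag{1}$$

**Lemma 3** *Let $P$ be concentrated. Let $\varphi:S\to K_0$ be continuous with $\pi(\varphi(x,z))=\psi(x)$, where $\psi:H\to\Omega$ is a continuous injection with nowhere dense image. Then some translation $g$ satisfies $\widehat{gP}=\varphi\rho_P$.*

**Proof.** By symmetry, assume that $P$ is concentrated with $i=0$.

*Step 1: a target for each cell.* For each cell $W$, of level $n$, let $(x_W,b(n))$ be the value of $\theta$ at some point of $W$. Let $A_W$ be the atom of $\mathcal A_n$ that belongs to $\varphi(x_W,b(n))$. It is nonmeager and is contained in the cylinder $\psi(x_W)^n$. By the Baire property, there is a cylinder $D_W\subseteq\psi(x_W)^n$ such that $D_W\setminus A_W$ is meager. Shrink $D_W$ so that it misses the closed nowhere dense set $\psi(H)$.

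If $D_W$ has length $l$, it is disjoint from $D_{W'}$ for every cell $W'$ of level at least $l$. This is because $D_{W'}$ lies in a cylinder of length $l$ that meets $\psi(H)$. So each $D_W$ meets only finitely many of the others. Choose distinct points $y_W\in D_W$, and shrink each $D_W$ to a cylinder around $y_W$ that contains no other $y_{W'}$. Any two cylinders are nested or disjoint, so the $D_W$ are now pairwise disjoint.

The continuity of $r$ and $\psi$ gives the following property.

(L) *If points $w_k$ in cells $W_k$ converge to $x\in H$, then the sets $D_{W_k}$ shrink to $\psi(x)$.*

Indeed, the levels $n_k$ tend to infinity, $x_{W_k}\to x$, and $D_{W_k}\subseteq\psi(x_{W_k})^{n_k}$.

*Step 2: the map on half of each cell.* Meager events are closed under countable unions, so some meager event $M$ has maximal $P$-probability among them. By Lemma 2, choose homeomorphisms $g_W:W^{(0)}\to D_W^{(0)}$ with $g_W(M\cap W^{(0)})\subseteq A_W$. The event
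$$N=\bigcup_Wg_W^{-1}\big(D_W^{(0)}\setminus A_W\big)$$
is meager and disjoint from $M$. Hence $P(N)=0$.

On the compact set $F=H\cup V_0=\Omega\setminus V_1$, define $g=\psi$ on $H$ and $g=g_W$ on each $W^{(0)}$. This map is injective, and it is continuous by (L).

*Step 3: extension to $\Omega$.* Consider the closed sets
$$X=H\cup V_1,\qquad Y=\Omega\setminus\bigcup_WD_W^{(0)}.$$
Every $x\in H$ is the limit of a sequence of cells $W_n$: take the cell that follows $x$ before period $jn$ and has a 0 in that period. So $X$ is the closure of the open set $V_1=X\setminus H$.

The set $Y\setminus\psi(H)=\Omega\setminus g(F)$ is open and contains every $D_W^{(1)}$. By (L), its closure is $Y$. Hence $X$ and $Y$ are Cantor spaces, in which $H$ and $\psi(H)$ respectively are closed and nowhere dense.

Extend $\psi$ to a homeomorphism from $X$ onto $Y$, and use it to define $g$ on $X$. The closed sets $F$ and $X$ cover $\Omega$ and meet in $H$. Their images cover $\Omega$ and meet in $\psi(H)$. So $g$ is a continuous bijection of $\Omega$, and hence a translation.

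*Step 4: the image of $P$.* Let $A\in\mathcal A$ and $B=\varphi^{-1}([A])$. Take $t$ so large that $A\in\mathcal A_t$ and that membership of $(x,z)$ in the clopen set $B$ depends on $x$ only through its first $t$ coordinates. If $W$ has level $n>t$ and $\omega\in W^{(0)}\setminus N$, then $g(\omega)\in A_W$. Therefore
$$g(\omega)\in A\iff A_W\subseteq A\iff(x_W,b(n))\in B\iff\theta(\omega)\in B.$$
These paths $\omega$ form an event of probability one. So $gP(A)=P(G(t,B))$ for all large $t$, and hence $gP(A)=\rho_P(B)$. ∎

### 8.3 Proofs for section 3

**Lemma 4** *Every skeptical measure has a translate $P$ with an update $P'$ such that the following holds. For every generic two-valued $Q$ and every $\mathcal A$, some translate of $P'$ agrees with $Q$ on $\mathcal A$.*

**Proof.** Exchanging 0 and 1 in suitable periods gives a translate $P$ with $\lim_tP(\mathbf 1^t\setminus\{\mathbf 1\})>0$. For $j=1$ this says that $\rho_P\ne0$. By (1), $P$ has a concentrated update $P'$. Given $Q$ and $\mathcal A$, apply Lemma 3 to $P'$ and the constant map $\varphi$ whose value is $\{A\in\mathcal A:Q(A)=1\}\in K_0$. ∎

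**Proof of Theorem 1.** Suppose that $\Lambda\subseteq\Delta_i$. As in APS, let $R^P=\mathbf 1^t\setminus\{\mathbf 1\}$ for the least $t$ at which this event has $P$-probability at most $\epsilon$. Let $R^P=\Omega$ if there is no such $t$. This is a measurable rejection test of level $\epsilon$ on $\Lambda$. Its rejection sets are nested, open and nonempty, so it is non-manipulable.

Now suppose that $\Lambda$ contains a skeptical measure, and consider an admissible test of level $\epsilon$. By Lemma 4, every generic two-valued measure $Q$ belongs to $\Lambda^*$. By Lemma 1(i), each such $Q$ satisfies $Q(R^P)<1$ for some $P\in\Lambda$. It follows from (G) that $R^{P_1}\cap\dots\cap R^{P_n}$ is meager for some $P_1,\dots,P_n\in\Lambda$.

The uniform strategy on $P_1,\dots,P_n$ passes with probability at least $1/n$ outside this meager set. No cylinder is meager, so the test fails to be non-manipulable. For a rejection test the intersection is open, hence empty, and the test can be manipulated with probability $1/n$. ∎

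**Proof of Proposition 1.** If $\Lambda\subseteq\Delta_i$, use the test above. Otherwise, take $P\in\Lambda$ and $P'$ as in Lemma 4, with $P\ge cP'$ and $c>0$. Consider a non-manipulable test with countably many rejection sets, and let $\mathcal A$ contain them all.

By (G), some generic two-valued $Q$ gives probability one to the rejection set of every member of $\Lambda$. Choose a translation $g$ such that $gP'$ agrees with $Q$ on $\mathcal A$. Then $gP\in\Lambda$ and
$$gP(R^{gP})\ge c\,Q(R^{gP})=c.$$
So the test does not have level $\epsilon$ for any $\epsilon<c$. ∎

**Proof of Corollary 1.** Every σ-additive measure is inductive, which gives one direction. Conversely, if the test exists then $\Lambda\subseteq\Delta_i$ by Theorem 1.

Let $P\in\Lambda$ and let $F$ be closed. Write $F$ as the intersection of decreasing clopen sets $F_t$. Define a continuous map $f$ by letting the $t$-th coordinate of $f(\omega)$ be 1 exactly when $\omega\in F_t$. Since $fP$ is inductive,
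$$P(F_t\setminus F)=fP(\mathbf 1^t\setminus\{\mathbf 1\})\to0.$$
Let $\mu_P$ be the Borel probability that agrees with $P$ on cylinders. We have shown that $P=\mu_P$ on closed sets, and hence on open sets. By the regularity of $\mu_P$ and the monotonicity of $P$, they agree on all events. ∎

### 8.4 Proofs for section 4

Two finite Borel measures *overlap* if they are not mutually singular.

**Lemma 5** *Let $\Lambda$ be stable and let $K'\subseteq K$ be closed. If every Borel probability on $K'$ overlaps some member of $\hat\Lambda$, then every Borel probability on $K'$ belongs to $\hat\Lambda$.*

**Proof.** The set $\hat\Lambda$ is closed under countable mixtures. It is also closed under conditioning on a compact set of positive probability, since such a set has the form $\bigcap_n[E_n]$ with $E_n$ decreasing.

Suppose that $\mu\in\hat\Lambda$ and that $q\ll\mu$ is a probability. By inner regularity, $dq/d\mu$ is almost everywhere a countable sum of positive multiples of indicators of compact sets. Hence $q\in\hat\Lambda$.

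Now let $q$ be a Borel probability on $K'$. For $\mu\in\hat\Lambda$, let $a(\mu)$ be the mass of the part of $q$ that is absolutely continuous with respect to $\mu$. A mixture of a maximizing sequence, with positive weights, gives a maximizer $\mu$ of $a$. If the part of $q$ singular to $\mu$ were nonzero, it would overlap some $\mu'\in\hat\Lambda$. We would then have $a(\frac12\mu+\frac12\mu')>a(\mu)$. So $q\ll\mu$, and $q\in\hat\Lambda$. ∎

We need a retraction onto each nonempty closed set $F\subseteq\Omega$. Define $e(F,z)$ one digit at a time. Copy the next digit of $z$ if the resulting string begins some member of $F$, and use the other digit otherwise. Then $e(F,z)\in F$, and $e(F,z)=z$ for $z\in F$. The first $n$ digits of $e(F,z)$ depend only on the first $n$ digits of $z$ and on which cylinders of length $n$ meet $F$.

**Lemma 6** *Let $\Lambda$ be stable. Suppose that for each $j\in\{1,2\}$ some member of $\Lambda$ has a trace that overlaps $\nu$. Then, for every $\mathcal A$, every Borel probability on $K_0$ belongs to $\hat\Lambda$.*

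**Proof.** Let $q$ be a Borel probability on $K_0$. By Lemma 5, it suffices to find a member of $\hat\Lambda$ that overlaps $q$.

*Step 1: a Borel representation of $q$.* If $\pi q$ has an atom at $y$, we may replace $q$ by its conditional on $\pi^{-1}(y)$. In this case take $j=1$ and $\psi_0(\mathbf 1)=y$. If $\pi q$ is nonatomic, take $j=2$ and a Borel isomorphism $\psi_0:H\to\Omega$ that carries $rm$ to $\pi q$.

In both cases, apply the transfer theorem with $\xi'$ of law $q$ and $\xi=\psi_0^{-1}(\pi(\xi'))$. It gives a Borel map $\varphi_0:S\to K_0$ with
$$\varphi_0\nu=q,\qquad \pi(\varphi_0(x,z))=\psi_0(x)\quad\text{for $\nu$-almost all }(x,z).\tag{2}$$

By (1), some concentrated $P\in\Lambda$ has a trace that overlaps $\nu$. So there is a Borel set of positive $\nu$-measure on which $\nu\ll\rho_P$. By Lusin's theorem, this set contains a compact set $L$ such that $\nu(L)>0$, the restriction of $\varphi_0$ to $L$ is continuous, and the second identity in (2) holds everywhere on $L$.

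*Step 2: a continuous representation of part of $q$.* We construct a map $\varphi$ that satisfies the hypotheses of Lemma 3 and equals $\varphi_0$ on a compact set $L'\subseteq L$ with $\nu(L')>0$.

Let $H'$ be the projection of $L$ on $H$, and let $L_x=\{z:(x,z)\in L\}$. On $H'\times\Omega$ define
$$\varphi_1(x,z)=\varphi_0(x,e(L_x,z)).$$
Then $\varphi_1=\varphi_0$ on $L$, and $\pi(\varphi_1(x,z))=\psi_0(x)$ on all of $H'\times\Omega$. If $j=1$, take $\varphi=\varphi_1$ and $L'=L$.

Suppose that $j=2$. For each cylinder $C$, the set $\{x:L_x\cap C\ne\emptyset\}$ is closed. Apply Lusin's theorem to the indicators of these countably many sets. We obtain a compact $H''\subseteq H'$ on which all of them are continuous, with $\nu(L\cap(H''\times\Omega))>0$. Then $\varphi_1$ is continuous on $H''\times\Omega$, and so $\psi_0$ is continuous on $H''$.

Countable sets are null for $rm$. We may therefore choose $H''$ to miss the preimage under $\psi_0$ of a countable dense subset of $\Omega$, which makes the compact set $\psi_0(H'')$ nowhere dense. Replacing $H''$ by its perfect kernel, we may also assume that it is a Cantor space.

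Choose a compact $Z\subseteq H''$ that misses a countable dense subset of $H''$, such that $L'=L\cap(Z\times\Omega)$ has positive $\nu$-measure. The set $Z$ is nowhere dense in $H''$, and hence in $H$. By the extension theorem, some homeomorphism $h:H\to H''$ is the identity on $Z$. The map $\varphi(x,z)=\varphi_1(h(x),z)$ has the required properties, with $\psi=\psi_0\circ h$.

*Step 3: overlap.* By Lemma 3, $\varphi\rho_P\in\hat\Lambda$. The nonzero measure $\varphi(\nu|_{L'})=\varphi_0(\nu|_{L'})$ is bounded above by $q$ and is absolutely continuous with respect to $\varphi\rho_P$. So $q$ and $\varphi\rho_P$ overlap. ∎

**Proof of Theorem 2.** (a) A doubter has trace $\nu$, so Lemma 6 applies. Hence every generic measure belongs to $\Lambda^*$. By Lemma 1(ii), some strategy satisfies $\int p_\zeta\,dQ\ge1-\epsilon-\delta$ for every generic $Q$.

The function $p_\zeta$ takes finitely many values. The event $O=\{p_\zeta<1-\epsilon-\delta\}$ is open, because the rejection sets are open. If $O$ were nonempty, (G) would give a generic $Q$ with $Q(O)=1$, and then $\int p_\zeta\,dQ<1-\epsilon-\delta$. So $O$ is empty.

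(b) We first show that the hypothesis of Lemma 6 forces $\Lambda$ to contain both kinds of doubter. Assume that hypothesis, fix $j$, and let $Q_j\in\Delta$ be a doubter of the corresponding kind.

Let $\mathcal A$ be generated by the cylinders and the countably many sets $G(t,B)$. Each generator meets $\Omega\setminus H$ in a relatively clopen set, so the same is true of every $A\in\mathcal A$. If $A$ is meager, the open set $A\setminus H$ is therefore empty, and $Q_j(A)=0$. Thus $\hat Q_j(K_0)=1$. By Lemma 6, some member of $\Lambda$ agrees with $Q_j$ on $\mathcal A$. That member is a doubter of the same kind.

In case (b), it follows that there is a $j$ for which $\rho_P$ and $\nu$ are mutually singular for every $P\in\Lambda$. Fix this $j$, and enumerate the sets $G(t,B)$ with $\nu(B)>1-\eta$. Let $R^P$ be the first of them that has $P$-probability at most $\epsilon$, and let $R^P=\Omega$ if there is none. This is a measurable rejection test.

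Let $P\in\Lambda$. Some Borel set has $\nu$-measure one and $\rho_P$-measure zero. Approximating it in $(\nu+\rho_P)$-measure gives a clopen $B$ with $\nu(B)>1-\eta$ and $\rho_P(B)<\epsilon$. Then $P(G(t,B))\le\epsilon$ for large $t$. So the test has level $\epsilon$ on $\Lambda$.

Finally, $Q_j(R^P)>1-\eta$ for all $P$. Hence every strategy satisfies $\int p_\zeta\,dQ_j<\eta$. The open set $\{p_\zeta<\eta\}$ is therefore nonempty, and contains a cylinder. ∎

**Proof of Theorem 3.** Fix $Q\in\Delta$ and $\mathcal A$. We show that $\hat Q\in\hat\Lambda$. For each path $y$, put
$$Q_y(E)=\lim_tQ\big(E\cap(y^t\setminus\{y\})\big).$$
Distinct paths have eventually disjoint cylinders. So $\sum_yQ_y\le Q$, and only countably many terms are nonzero.

The remainder $Q-\sum_yQ_y$ is at most $Q-Q_y$ for each $y$, and $(Q-Q_y)(y^t\setminus\{y\})\to0$. So the remainder is zero or a multiple of an inductive measure. Since $\Lambda$ contains $\Delta_i$ and is closed under mixtures, it remains to treat each nonzero $Q_y$, normalized.

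Let $K_y$ be the closed set of those $u\in K$ all of whose members have $y$ as an accumulation point. The normalized $Q_y$ induces a Borel probability on $K_y$. By Lemma 5, it suffices to show that every Borel probability $q$ on $K_y$ overlaps a member of $\hat\Lambda$.

Choose a Borel map $\varphi_0:\Omega\to K_y$ with $\varphi_0m=q$, and a compact set $L$ with $m(L)>0$ on which it is continuous. The map $\varphi(z)=\varphi_0(e(L,z))$ is continuous. The measures $\varphi m$ and $q$ overlap, since both dominate $\varphi_0(m|_L)$.

Let $A_n$ be the atom of $\mathcal A_n$ that belongs to $\varphi(b(n))$. It accumulates at $y$, so it is infinite and is contained in $y^n$. Choose distinct points $y_n\in A_n\setminus\{y\}$. Then $y_n\to y$, while $d_n\to\mathbf 1$. By the extension theorem, some translation $g$ satisfies $g(d_n)=y_n$ for all $n$.

Let $A\in\mathcal A$. For large $n$, we have $y_n\in A$ if and only if $b(n)$ belongs to the clopen set $\varphi^{-1}([A])$. The set of such $n$ has density $m(\varphi^{-1}([A]))$. Hence $\varphi m=\widehat{gU}\in\hat\Lambda$.

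This proves that $\Lambda^*=\Delta$. For the second claim, apply Lemma 1(ii) with $\Gamma=\Delta$ and evaluate at the Dirac measures. ∎

### 8.5 Proof for section 5

**Proof of Proposition 2.** For a measure $P$ and a free ultrafilter $u$ on $\mathbb N$, let
$$w(P,u)=\inf_{J\in u}P(\tau_1\in J).$$
Finitely many distinct ultrafilters contain pairwise disjoint sets, so $\sum_uw(P,u)\le1$. Thus each $P$ has $w(P,u)>0$ for only countably many $u$.

There are $\mathfrak c$ translations, and there are $2^{\mathfrak c}$ free ultrafilters on $\mathbb N$ (Pospíšil (1937)). So some free $u$ satisfies $w(gP,u)=0$ for all $P\in\mathcal S$ and all translations $g$. Put
$$\Lambda=\{P:w(gP,u)=0\text{ for every translation }g\}.$$

This paradigm contains $\mathcal S$. It contains $\Delta_i$ because $u$ contains the cofinite sets. It is closed under translation by construction, and under updating because an update $P'$ of $P$ satisfies $P\ge cP'$ for some $c>0$.

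For a countable mixture and a translation $g$, take finitely many components that carry nearly all the weight. For each such component $P$, choose $J\in u$ with $gP(\tau_1\in J)$ small, and intersect these sets. This shows that $\Lambda$ is closed under mixtures.

For $P\in\Lambda$, choose $J_P\in u$ with $P(\tau_1\in J_P)\le\epsilon$, and let $R^P=\{\tau_1\in J_P\}$. For other $P$, let $R^P=\Omega$. This is a rejection test of level $\epsilon$ on $\Lambda$. Any finitely many sets $J_P$ share an element $n$, and all the corresponding measures are rejected on the cylinder $\{\tau_1=n\}$. ∎
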